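# Finite-Sample Gaussian Approximation for Tail-Corrected Estimators of the Zenga Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tami, Rassoul and Ould Rouis (2019) gave an asymptotic expansion for kernel-type estimators of the Zenga index, under a second-order condition with tail index $1/2<\gamma<1$. We prove a finite-sample expansion, with an absolute constant, for every distribution of positive incomes and every fixed threshold exceeded with probability in $(0,1/2]$. Under the second-order condition with bounded asymptotic bias, it extends their limit law to $0<\gamma<1$. For the Hill-based estimator with a fixed threshold and $k$ expected exceedances, we obtain a normal approximation with error $O(k^{-1/2})$, assuming a bounded fourth moment of the log-excesses and one of two explicit non-degeneracy conditions. This order cannot be improved. Finally, a half-sample confidence interval has coverage error $O(k^{-1/2}+k\Delta^2)$, where $\Delta$ measures the departure from a Pareto tail. For tails within a constant factor of a power, with $\gamma$ bounded away from $0$ and $\infty$, this bound is uniform across $\gamma=1/2$ and up to $\gamma=1$. For $\gamma\ge1$ it bounds the undercoverage.

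**Keywords:** Zenga index, heavy-tailed distribution, kernel-type estimator, Hill estimator, Berry–Esseen bound, half-sampling

## 1 Introduction and motivation

When incomes are heavy-tailed, a sample misses a sizeable share of total income, and inequality measures computed from it are unreliable. A common remedy is to replace the largest observations by a fitted Pareto tail (cf., e.g., Cowell and Flachaire (2007) [4]).

For the index of Zenga (2007) [19], Greselin et al. (2010) [8] proved that the empirical estimator is asymptotically normal under $2+\varepsilon$ moments. Greselin et al. (2014) [9] treated the tail-corrected estimator for $1/2<\gamma<1$, and Tami et al. (2019) [17] extended their result to kernel-type and reduced-bias estimators. These heavy-tail theorems concern one fixed distribution satisfying a second-order condition. They give no bound on the error of the normal approximation, and their variance formula breaks down at $\gamma=1/2$ and at $\gamma=1$.

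We replace the expansion in Theorem 1 of [17] by an inequality that requires no regular variation, no moment and no continuity of the distribution. From it we derive their limit law on the whole range $0<\gamma<1$. Under the conditions of Section 3.2, we also derive a Berry–Esseen bound of optimal order and a confidence interval that is valid across both critical values. We do not claim a faster rate of convergence, and an assumption on the tail is still needed to make the bias small.

The closest earlier results concern the mean. Peng (2001, 2004) [15, 16] obtained normal limits and confidence intervals for each fixed $\gamma<1$ under a second-order condition. Johansson (2003) [13] fitted the tail above a threshold, and Brahimi et al. (2013) [2] reduced the bias. Gribkova and Helmers (2014) [10] proved Berry–Esseen bounds of order $k^{-1/2}$ for slightly trimmed means. Beare and Kaji (2026) [1] found exact conditions for weak convergence of the empirical Lorenz process, without tail correction. We know of no earlier finite-sample or uniform-in-$\gamma$ normal approximation for a tail-corrected Zenga estimator.

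Several of our tools are borrowed. The influence function of the index appears in [8]. The exact decomposition of integrated quantiles, with its Vervaat remainder, is Lemma 2.4 of [1]. Half-samples go back to McCarthy (1969) [14] and Hartigan (1969) [12]. Our treatment of $\gamma$ near $1$ follows the ideas behind the intervals of Fieller (1954) [7] and Efron (1981) [6]. Controlling a nonlinear remainder through a concentration inequality is a standard method; see Chen and Shao (2007) [3].

Section 2 defines the estimators, Section 3 states the results, Section 4 gives examples and Section 5 contains the proofs.

Throughout, $X,X_1,\dots,X_n$ are i.i.d. positive variables with cdf $F$, law $P$ and quantile function $Q_F$, and $\bar F=1-F$. Their empirical cdf and law are $F_n$ and $P_n$. We write $Pf=\int f\,dP$, $\|f\|_j=(P|f|^j)^{1/j}$, and $\Phi$ for the standard normal cdf. Positive constants $c,C$ may change from line to line.

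## 2 Zenga curve and index: Definitions

Let $H$ be a cdf on $(0,\infty)$ with survival function $S$, quantile function $Q$ and finite mean $\mu$. For $0<t<1$ we always write $s=1-t$, and we put

$$G(t)=\int_0^tQ=\int_0^\infty(t-H(x))_+\,dx,\qquad D(t)=\int_t^1Q=\int_0^\infty\min(S(x),s)\,dx. \tag{1}$$

The upper tail mean is $B=D/s$, and the ratio of the lower to the upper tail mean is $R=G/(tB)\in(0,1]$. The Zenga curve is $1-R$, and the Zenga index is

$$Z_H=1-\int_0^1R(t)\,dt .$$

If the mean is infinite, then $B=\infty$ and we set $Z_H=1$.

### 2.1 Kernel-type estimators

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics, $k<n$ an integer, and $\check\gamma$ an estimator of the tail index. Take the empirical quantile function for $t\le1-k/n$, and the extrapolation $X_{n-k,n}(k/(ns))^{\check\gamma}$ of Weissman (1978) [18] for $t>1-k/n$. We denote the Zenga index of this quantile function by $\widetilde Z_{n,k}(\check\gamma)$.

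The estimator of [17], with the extrapolation used throughout $t>1-k/n$, is $\widetilde Z^K_{n,k}=\widetilde Z_{n,k}(\widehat\gamma^K_{n,k})$. Here

$$\widehat\gamma^K_{n,k}=\frac1k\sum_{j=1}^kK\Big(\frac j{k+1}\Big)\,j\log\frac{X_{n-j+1,n}}{X_{n-j,n}}$$

is the estimator of Csörgő et al. (1985) [5]. We assume that $K$ and $K'$ are bounded and that $\int_0^1K=1$.

With $U(y)=Q_F(1-1/y)$, the second-order condition is

$$\lim_{y\to\infty}\frac{\log U(yx)-\log U(y)-\gamma\log x}{A(y)}=\frac{x^\rho-1}{\rho},\qquad x>0, \tag{2}$$

where $\rho\le0$, and $A(y)\to0$ is eventually of constant sign. The limit is read as $\log x$ when $\rho=0$. As in [17], let $v(1)=\int_0^1R/D\,dt$, computed for $F$, and

$$\mathcal{AB}_K=\frac{v(1)}{(1-\gamma)^2}\Big(\int_0^1w^{-\rho}K(w)\,dw-\frac{1-\gamma}{1-\gamma-\rho}\Big).$$

### 2.2 Estimators with a fixed threshold

Fix $u>0$ with $p=\bar F(u)\in(0,1/2]$. From now on $k=np$, except in Corollary 1 and its proof. A threshold chosen from an independent sample is covered by conditioning.

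Let $\xi$ be uniform on $(0,1)$ and independent of $X$. For $g\ge0$, let $F^g$ be the cdf of

$$X^g=X\,1_{\{X\le u\}}+u\,\xi^{-g}\,1_{\{X>u\}},$$

and put $Z(F,g)=Z_{F^g}$. The same construction applied to $F_n$ defines $Z(F_n,g)$.

If $\mathbb EX<\infty$, Lemma 1 shows that there is a unique $g_F\in[0,1)$, depending on $u$, such that

$$Z(F,g_F)=Z_F .$$

The Hill estimator $\widehat\gamma$ is the average of $\log(X_i/u)$ over the observations above $u$, or $0$ if there are none. We put $\widehat Z=Z(F_n,\widehat\gamma)$.

Finally, let $q(w)=Q_F(1-pw)/u$, so that $q(\xi)$ has the law of $X/u$ given $X>u$. The departure from a Pareto tail is measured by

$$\Delta_F(u,\gamma)=\sup_{0<w<1}\frac{|\log(w^\gamma q(w))|}{1+\log(1/w)} .$$

If $\bar F$ is regularly varying with index $-1/\gamma$, Potter's bounds give $\Delta_F(u,\gamma)\to0$ as $u\to\infty$.

## 3 Main results

For $g\in[0,1)$, let $H,S,Q,G,D,B,R,\mu$ refer to $F^g$, and let $M(x)=\mathbb E[X^g\mid X^g>x]$. Define

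$$h(x)=\int_0^1\mathbb E\Big[\frac{R(t)}{D(t)}\,(X^g-Q(t))_++\frac{(Q(t)-X^g)_+}{tB(t)}\ \Big|\ X=x\Big]dt, \tag{3}$$

$$\kappa=\frac{\partial Z(F,g)}{\partial g},\qquad\sigma_0^2=\operatorname{Var}h(X),\qquad\nu=\int_{\{x>0:\,S(x)>0\}}\frac{\mu\,dx}{M(x)^2},\qquad\bar\sigma=\sigma_0+\nu .$$

We shall see that $0<\kappa<\infty$, $\sigma_0<\infty$ and $0<\nu\le2$ for every $F$.

### 3.1 Finite-sample expansion

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $F$, every $u$ with $0<p\le1/2$, every $g\in[0,1)$ and every $n$, there is a random variable $Y\ge0$ with*

$$\mathbb EY\le6,\qquad\mathbb P(Y>Cy)\le6e^{-y}\quad(1\le y\le k/3),$$

*such that, on the event $\{Y\le k/4\}$,*

$$\big|Z(F_n,g')-Z(F,g)-(P_n-P)h-\kappa(g'-g)\big|\le C\Big(\sqrt{\frac Yk}+\eta\Big)\Big(\bar\sigma\sqrt{\frac Yn}+\kappa|g'-g|\Big) \tag{4}$$

*simultaneously for all $g'\ge0$ with $\eta:=|g'-g|/(1-g)\le1/2$.*

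The choice $g=g_F$ gives an expansion around $Z_F$ for every distribution with finite mean. Since (4) is simultaneous in $g'$, any estimator of the tail index may be substituted for $g'$.

**Corollary 1.** *Let $F$ be continuous and satisfy (2) with $0<\gamma<1$ and $\rho\le0$. Let $k$ be an integer sequence with $k\to\infty$, $k/n\to0$ and $\sqrt kA(n/k)=O(1)$. Compute $h,\kappa,\sigma_0$ at $u=U(n/(k+k^{2/3}))$ and $g=g_F$. If $\check\gamma-\gamma=O_{\mathbb P}(k^{-1/2})$, then*

$$\widetilde Z_{n,k}(\check\gamma)-Z_F=(P_n-P)h+\kappa\Big(\check\gamma-\gamma-\frac{(1-\gamma)A(n/k)}{1-\gamma-\rho}\Big)+o_{\mathbb P}\Big(\frac{\sigma_0}{\sqrt n}\Big). \tag{5}$$

*In particular, with $a_n=(k/n)U(n/k)$,*

$$\frac{\widetilde Z^K_{n,k}-Z_F-a_nA(n/k)\mathcal{AB}_K}{\big(\sigma_0^2/n+\kappa^2\gamma^2k^{-1}\int_0^1K^2\big)^{1/2}}\overset d\longrightarrow\mathcal N(0,1). \tag{6}$$

*Moreover $\kappa\sim a_nv(1)/(1-\gamma)^2$, and if $\gamma>1/2$, then*

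$$\frac{\sigma_0^2}n\sim\frac{a_n^2}{k}\,\frac{\gamma^2v(1)^2}{(1-\gamma)^2(2\gamma-1)}.$$

For $\gamma>1/2$, (6) is the limit law given by Theorem 1 and Corollary 1 of [17], with the same bias and variance. Expansion (5) also covers any bias correction of order $O_{\mathbb P}(k^{-1/2})$ applied to $\widehat\gamma^K_{n,k}$.

### 3.2 Normal approximation for the $\widehat Z$ estimator

Let $\gamma_u$ and $\tau^2$ be the mean and variance of $\log(X/u)$ given $X>u$. Put $m=Q_F(1/2)$, $\mu_0=\mathbb E(X\wedge u)$ and

$$\sigma^2(g)=\sigma_0^2(g)+\kappa^2(g)\tau^2/p .$$

Fix $b\ge2$ and assume that

$$\mathbb E[\log^4(X/u)\mid X>u]\le b. \tag{7}$$

We use either of two conditions. Each comes with a standardized bias $\beta(z)$ relative to a target value $z$.

**Condition ($\mathcal A$):** $\gamma_u\le1-1/b$ and $\sigma(\gamma_u)\ge1/b$. For real $z$, put

$$\beta(z)=\sqrt n\,\big(Z(F,\gamma_u)-z\big)/\sigma(\gamma_u).$$

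**Condition ($\mathcal B$):** $p\le1/4$, $\tau\ge1/b$, $\mathbb E(X\wedge u)^2\le bpu^2$ and $\mu_0^2\le bmu\sqrt p$. For $z=Z(F,g)$ with $1/b\le g<1$, put

$$\beta(z)=\sqrt n\,\kappa(g)(\gamma_u-g)/\sigma(g).$$

The first condition is designed for indices bounded away from $1$, light tails included. The second is designed for indices near $1$.

**Theorem 2.** *Assume (7), and either ($\mathcal A$) or ($\mathcal B$). For every $z$ at which the corresponding $\beta(z)$ is defined,*

$$\big|\mathbb P(\widehat Z\le z)-\Phi(-\beta(z))\big|\le C/\sqrt k,$$

*where $C$ depends only on $b$.*

Under ($\mathcal A$), this is a Berry–Esseen bound for $\sqrt n(\widehat Z-Z(F,\gamma_u))/\sigma(\gamma_u)$.

### 3.3 Confidence interval for $Z_F$

Let $n$ be even. From each pair $(X_{2i-1},X_{2i})$ keep one observation, chosen by an independent fair coin. Let $\widehat Z^*$ be the estimator computed from this half-sample with the same $u$, and let $\mathbb P^*$ denote probability given the data. For $0<\alpha<1$, put $c_\alpha=\Phi^{-1}(1-\alpha/2)$ and

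$$\mathcal I=\{z:\ \mathbb P^*(\widehat Z^*\le z)\ge\alpha/2,\ \ \mathbb P^*(\widehat Z^*\ge z)\ge\alpha/2\}.$$

This interval needs no variance formula and no decision about which condition holds.

**Theorem 3.** *Under the assumptions of Theorem 2, and for the same values of $z$,*

$$\big|\mathbb P(z\in\mathcal I)-\Phi(c_\alpha-\beta(z))+\Phi(-c_\alpha-\beta(z))\big|\le C/\sqrt k. \tag{8}$$

*Under (7) and $\tau\ge1/b$ alone,*

$$\big|\mathbb P(1\in\mathcal I)-\Phi\big(c_\alpha+\sqrt k(\gamma_u-1)/\tau\big)\big|\le C/\sqrt k. \tag{9}$$

*Here $C$ depends only on $\alpha$ and $b$. Under (7) and ($\mathcal A$), the length of $\mathcal I$ is $(2c_\alpha+o_{\mathbb P}(1))\sigma(\gamma_u)/\sqrt n$ as $k\to\infty$.*

Thus, whenever (8) applies to $z=Z_F$ and $k\to\infty$, the coverage tends to $1-\alpha$ if and only if $\beta(Z_F)\to0$.

**Corollary 2.** *Suppose that $1/b\le\gamma\le b$ and*

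$$1/b\le s^\gamma Q_F(1-s)/m\le b,\qquad0<s\le1/2. \tag{10}$$

*There are $p_0>0$ and $C$, depending only on $\alpha$ and $b$, such that, if $p\le p_0$ and $\mathbb EX<\infty$,*

$$\big|\mathbb P(Z_F\in\mathcal I)-(1-\alpha)\big|\le C\big(k^{-1/2}+k\,\Delta_F(u,\gamma)^2\big). \tag{11}$$

*If $p\le p_0$ and $\mathbb EX=\infty$, the right side bounds $1-\alpha-\mathbb P(Z_F\in\mathcal I)$.*

*The same statements hold without (10) whenever $\bar F$ is regularly varying with index $-1/\gamma<0$, with $p_0$ and $C$ depending on $\alpha$ and $F$.*

## 4 Examples

The following examples are analytic; no simulations are reported.

**Tails without regular variation.** Suppose that $x^r\bar F(x)$ is positive and eventually nonincreasing for some $r>1$. For large $u$, the log-excesses are stochastically smaller than an exponential variable with mean $1/r$. Together with Lemma 2(d), this gives (7) and ($\mathcal A$) with a fixed $b$. Theorems 2 and 3 therefore apply to lognormal and Weibull incomes, and to tails whose local index oscillates between, say, $0.3$ and $0.9$.

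**The order $k^{-1/2}$ in Theorem 2 is optimal.** Let $u=1/p$, and let $X$ equal $1$ with probability $1-p$ and $\sqrt e\,u$ otherwise. Then $\gamma_u=1/2$ and $\mu\le3$. By (15) below, $h\ge cu$ above $u$, while $Ph\le1$. So (7) and ($\mathcal A$) hold with $b=2$ for small $p$. But $\widehat Z$ is a function of a binomial variable with mean $k$. For $k\ge1$ it has an atom of mass at least $c/\sqrt k$.

**A change of scale is necessary near $\gamma=1$.** For the Pareto law with $\gamma=1-1/\sqrt k$, we have $\mathbb P(\widehat Z=1)=\mathbb P(\widehat\gamma\ge1)\to1-\Phi(1)$. Hence no affine normalization makes $\widehat Z$ asymptotically normal uniformly in $\gamma<1$. The bound (11) nevertheless holds.

**Hall's model.** In addition to (10), suppose that $F$ is continuous, $u=Q_F(1-p)$, and $|\log(s^\gamma Q_F(1-s)/c)|\le bs^r$ for $s\le p$, with $c,r>0$. Then $\Delta_F(u,\gamma)\le2bp^r$. The bound in (11) becomes $C(k^{-1/2}+k(k/n)^{2r})$, uniformly in $\gamma$.

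## 5 Proofs

Integrals in $x$ involving $M$ are taken over $\{x>0:S(x)>0\}$. We have $M(x)=B(H(x))\ge\max(\mu,x)$, with $B(0)=\mu$, and $SM\le\mu$. Hence

$$\int\frac SM\,dx\le\nu\le2. \tag{12}$$

Put

$$G_p=\mathbb EX1_{\{X\le u\}},\qquad D_p=\frac{pu}{1-g},\qquad I=\int_0^{1-p}\frac RD\,dt=\int_0^{1-p}\frac{sG}{tD^2}\,dt .$$

Then $\mu=G_p+D_p$ and $\mu_0=G_p+pu$.

Write $h=h_1+h_2$ for the two nonnegative terms in (3). Thus $h_1=\int(R/D)f_t\,dt$, where $f_t(x)=\mathbb E[(X^g-Q(t))_+\mid X=x]$. On $(u,\infty)$, the functions $f_t$ and $h_1$ are constant and equal to their maxima $\bar f_t$ and $\bar h_1$. Also

$$p\bar f_t\le Pf_t\le D(t). \tag{13}$$

**Lemma 1.** *Let $0<p\le3/4$. Then $\kappa=\kappa_1+\kappa_2$, where*

$$\kappa_1=\frac{D_pI}{1-g},\qquad\kappa_2=\frac pu\int_0^1\frac{w^g}{1-pw}\Big[G_p+\big((1-g)G_p+pu\big)\log\frac1w\Big]dw. \tag{14}$$

*With absolute constants, $p\mu_0/(4u)\le\kappa_2\le Cp\mu_0/u$, and $\kappa(g')/\kappa(g)=1+O(\eta)$ for $g'\ge0$ and $\eta\le1/2$. If $\mathbb EX<\infty$, then $g_F$ exists and is unique.*

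*Proof.* We have $R=(s/t)(\mu/D-1)$. For $s\ge p$, the function $G$ does not depend on $g$, and $\partial_gD=D_p/(1-g)$. For $s=pw<p$,

$$\mu/D=\big(1+(1-g)G_p/(pu)\big)w^{g-1}.$$

Differentiation gives (14). The interchange with the integral is valid because the derivative has constant sign.

The bounds on $\kappa_2$, and $|\partial_g\kappa_2|\le Cp\mu_0/u$, follow from (14). Passing from $g$ to $g'$ multiplies $1-g$, $D_p$ and each $D(t)$ with $t\le1-p$ by a factor $1+O(\eta)$ in $[1/2,2]$. This proves the ratio bound.

Since $(Q_F\wedge u)/Q_F$ is nonincreasing, replacing $Q_F$ by $Q_F\wedge u$ does not decrease $G/D$. Hence $Z(F,0)\le Z_F<1$. As $g\uparrow1$, $R\to0$ pointwise, so $Z(F,g)\to1$. Continuity and $\kappa>0$ give the last claim. ∎

**Lemma 2.** *For every $g\in[0,1)$:*

(a) *$Ph\le\min(1,\nu)$, $\ \sqrt p\,\bar h_1\le\|h\|_2\le\bar\sigma$, and $Ph^j\le C\bar\sigma^jp^{1-j/2}$ for $j=3,4$.*

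(b) *$(1-g)\kappa\le C\sqrt p\,(1+\sigma_0)$.*

(c) *Under ($\mathcal B$), $\sqrt p\,\bar\sigma\le C(1-g)\kappa$.*

(d) *If $p\le1/4$ and $u\ge x_1:=Q_F(3/4)+256\mu^2/m$, then $\sigma_0^2\ge\mathbb P(X\ge x_1)$.*

*The constants are absolute, except in (c), where $C$ depends on $b$.*

*Proof.* (a) Since $\mathbb E(X^g-Q)_+=s(B-Q)$ and $\mathbb E(Q-X^g)_+=tQ-G$,

$$Ph=\int_0^1\frac QB(1-R)\,dt\le\int_0^1\frac QB\,dt=\int\!\!\int_{H(x)}^1\frac{dt}{B}\,dx\le\int\frac SM\,dx .$$

As $Q\le B$, this and (12) give $Ph\le\min(1,\nu)$. In particular $\bar h_1\le1/p$.

By Jensen's and Minkowski's inequalities, for $j\ge1$,

$$\|h_2\|_j\le\int\frac{H^{1/j}\log(1/H)}{M}\,dx\le j\int\frac SM\,dx\le j\nu .$$

Hence $\sigma_0<\infty$, and $\sqrt p\,\bar h_1\le\|h\|_2\le\sigma_0+Ph\le\bar\sigma$. Finally, $Ph_1^j\le\bar h_1^{\,j-2}\bar\sigma^2$.

(b) Since $RQ/D\le1/s$,

$$\bar h_1\ge\int_0^{1-p}\frac RD\Big(\frac u{1-g}-Q\Big)dt\ge\frac{D_pI}p-\log\frac1p .$$

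So $D_pI\le\sqrt p(\bar\sigma+1)$. Also $\kappa_2\le Cp$.

(d) For $1/2\le t\le3/4$ we have $G\ge m(t-1/2)$ and $D\le\mu$. Therefore, when $p\le1/4$,

$$I\ge\int_{1/2}^{3/4}\frac RD\,dt\ge\frac m{128\mu^2},\qquad h(x)\ge\frac{m\,(x\wedge u-Q_F(3/4))_+}{128\mu^2}. \tag{15}$$

Thus $h\ge2\ge Ph+1$ on $[x_1,\infty)$.

(c) By (13),

$$h_1(x)\le I\,\mathbb E[X^g\mid X=x]+\frac{1_{\{x>u\}}}p\int_{1-p}^1R\,dt. \tag{16}$$

For $s<p$ we have $B\ge u/(1-g)$ and $G\le G_p+pu\log(p/s)$. So $\int_{1-p}^1R\le2(1-g)p\mu_0/u\le8(1-g)\kappa_2$. The bound on $\mathbb E(X\wedge u)^2$ now gives

$$\sqrt p\,\|h_1\|_2\le(\sqrt b+1)D_pI+8(1-g)\kappa_2\le C(1-g)\kappa .$$

Since $\bar\sigma\le\|h_1\|_2+3\nu$, it remains to show that $\sqrt p\,\nu\le CD_pI$.

If $D_p\le\mu/2$, then $\mu\le2\mu_0$. By (15), $D_pI\ge pum/(512\mu_0^2)\ge\sqrt p/(512b)$, which suffices because $\nu\le2$.

If $D_p>\mu/2$, use $SM\ge D_p$ for $x<u$ and $M=x/(1-g)$ for $x\ge u$. This gives

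$$\nu\le\frac\mu{D_p^2}\Big(\int_0^uS^2dx+p^2u\Big)\le\frac{8\mu_0}\mu,\qquad D_pI\ge\frac m{256\mu}.$$

Finally, $pu\mu_0\le\mu_0^2\le bmu\sqrt p$, so $\sqrt p\,\mu_0\le bm$. ∎

*Proof of Theorem 1.* Hats refer to $F_n^g$, with the same $g$ as in $F^g$. Let

$$\mathrm{kl}(x)=\int_{H(x)}^{\widehat H(x)}\frac{\widehat H(x)-t}{t(1-t)}\,dt .$$

This is the Kullback–Leibler divergence of the Bernoulli law with parameter $\widehat H(x)$ from that with parameter $H(x)$. Put $d(t)=(P_n-P)f_t$ and

$$\epsilon=\sup_{x\le u}\Big|\frac{\bar F_n(x)}{\bar F(x)}-1\Big|,\qquad\overline{\mathrm{kl}}=\frac1\nu\int\frac{\mu\,\mathrm{kl}}{M^2}\,dx,\qquad N=\int_0^1\frac{Rd^2}{D^2}\,dt,$$

$$Y=k\epsilon^2+n\,\overline{\mathrm{kl}}+\sqrt{nk}\,N/\bar\sigma. \tag{17}$$

*Step 1: the size of $Y$.* The process $\bar F_n/\bar F$ is a martingale on $[0,u]$ with final value $\widehat p/p$, where $\widehat p=\bar F_n(u)$. Doob's inequalities and the Chernoff bound give $\mathbb E\,k\epsilon^2\le4$ and $\mathbb P(k\epsilon^2>3y)\le2e^{-y}$.

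For $x<u$, $n\widehat H(x)$ is binomial. Bounding the divergence by the chi-square distance gives $\mathbb E\,n\,\mathrm{kl}(x)\le1$. The Chernoff bound $\mathbb P(n\,\mathrm{kl}(x)>y)\le2e^{-y}$, valid for all $y>0$, gives $\mathbb Ee^{n\,\mathrm{kl}(x)/2}\le3$. Both bounds persist for $x\ge u$: by data processing, $\mathrm{kl}(x)$ is then at most the divergence of $\widehat p$ from $p$. Jensen's inequality yields $\mathbb E\,n\,\overline{\mathrm{kl}}\le1$ and $\mathbb P(n\,\overline{\mathrm{kl}}>2y)\le3e^{-y}$.

By (13), $Pf_t^2\le\bar f_tD$. Hence $\mathbb EN\le\bar h_1/n\le\bar\sigma/\sqrt{nk}$. Bernstein's inequality gives, for $1\le y\le k$,

$$\big(\mathbb E|d(t)|^{2y}\big)^{1/y}\le C\Big(\frac{y\bar f_tD}n+\frac{y^2\bar f_t^2}{n^2}\Big)\le\frac{Cy\bar f_tD}n .$$

By Minkowski's and Markov's inequalities, $\mathbb P(N>Cy\bar\sigma/\sqrt{nk})\le e^{-y}$. This proves both claims about $Y$.

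The remaining steps are deterministic. Assume $Y\le k/4$. Then $\epsilon\le1/2$ and $|\widehat S-S|\le\epsilon S$ everywhere. By (1), $|\widehat D-D|\le\epsilon D$. Since $d(t)=\int_{Q(t)}^\infty(\widehat S-S)\,dx$, also $|d|\le\epsilon D$.

*Step 2: linearization in $F$.* Put $a(t)=\int_0^{Q(t)}(\widehat S-S)\,dx$. By (1),

$$\widehat G-G=a+r,\qquad\widehat D-D=d-r,$$

where

$$r(t)=\int_0^\infty|t-\widehat H(x)|\,1\{t\text{ lies between }H(x)\text{ and }\widehat H(x)\}\,dx .$$

In particular $0\le r\le2\epsilon D\le D$. Direct calculation gives

$$\widehat R-R=\lambda\,\frac D{\widehat D},\qquad\lambda=\frac{\widehat G-G}{tB}-R\,\frac{\widehat D-D}D .$$

By (3), $(P_n-P)h=\int(Rd/D-a/(tB))\,dt$. Also $1/(tB)+R/D=\mu/(tsB^2)$. Define

$$V=\int_0^1\frac{\mu r}{tsB^2}\,dt,\qquad W=\int_0^1\frac{|\widehat G-G|}{tB}\,dt .$$

Then $-\int\lambda=(P_n-P)h-V$, and $\int R(\widehat D-D)^2/D^2\le2N+2V$. It follows that

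$$|Z(F_n,g)-Z(F,g)-(P_n-P)h|\le V+\int_0^1|\lambda|\frac{|\widehat D-D|}{\widehat D}\,dt\le5V+2\epsilon W+4N. \tag{18}$$

If $t\ge\min(H(x),\widehat H(x))$, then $s\le\frac32S(x)$. Since $B$ is nondecreasing and $D$ is nonincreasing, $B(t)\ge\frac23M(x)$. Fubini's theorem therefore gives

$$V\le\tfrac94\,\nu\,\overline{\mathrm{kl}},\qquad W\le\int\frac3{2M}\,\Big|\int_H^{\widehat H}\log\frac1w\,dw\Big|\,dx .$$

We have $\log(1/w)\le(1-w)/\sqrt w$ and $(\widehat H^{1/2}-H^{1/2})^2\le\mathrm{kl}$. So the inner integral is at most $3S\sqrt{\mathrm{kl}}$ in absolute value. Using $S/M\le\mu/M^2$ and Jensen's inequality,

$$W\le\tfrac92\,\nu\,\overline{\mathrm{kl}}^{\,1/2}\le\tfrac92\,\bar\sigma\sqrt{Y/n}. \tag{19}$$

Hence the right side of (18) is at most $C\bar\sigma Y/\sqrt{nk}$.

*Step 3: linearization in $g$.* Both $\widehat p/p$ and $\widehat\mu_0/\mu_0$ equal $1+O(\epsilon)$. Thus $\widehat G_p-G_p=O(\epsilon\mu_0)$, and (14) gives $\widehat\kappa_2=\kappa_2(1+O(\epsilon))$. Now consider

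$$\widehat\kappa_1=\frac{\widehat D_p}{1-g}\int_0^{1-\widehat p}\frac{s\widehat G}{t\widehat D^2}\,dt,\qquad\widehat D_p=\frac{\widehat pu}{1-g}.$$

We make three replacements in turn.

- Replacing $\widehat G$ by $G$ costs at most $2W/(1-g)$, because $\widehat D\ge\widehat D_p$ on the range of integration.
- Replacing $\widehat D_p,\widehat D$ by $D_p,D$ costs a factor $1+O(\epsilon)$.
- Replacing the upper limit by $1-p$ costs $O(\epsilon p\mu_0/u)=O(\epsilon\kappa_2)$. Indeed, for $p/2\le s\le3p/2$ we have $G\le\mu_0$, $D\ge D_p/2$ and $t\ge1/4$.

Therefore $|\widehat\kappa-\kappa|\le C\epsilon\kappa+2W/(1-g)$. Lemma 1, applied to $F_n$, gives

$$Z(F_n,g')-Z(F_n,g)=\widehat\kappa\,(g'-g)(1+O(\eta))=\kappa(g'-g)(1+O(\epsilon+\eta))+O(\eta W).$$

Together with (18) and (19), this proves (4). ∎

**Lemma 3.** *Let $\mathbb EX<\infty$ and $g_0=1-1/\int_0^1q$. Then*

$$|Z_F-Z(F,g_0)|\le\frac{2p\mu_0}{ug_0}\int_0^1|w^{g_0}q(w)-1|\,dw. \tag{20}$$

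*If $1/b\le\gamma\le1$ and $\Delta=\Delta_F(u,\gamma)\le c$, then $|g_F-\gamma|\le C\Delta$, where $c,C$ depend only on $b$.*

*Proof.* Take $g=g_0$, and let $D_F,R_F$ refer to $F$. The laws $F$ and $F^g$ have the same mean, and $R_F=R$ for $s\ge p$. For $s=pw<p$,

$$D=D_pw^{1-g},\qquad D_F\ge wD_p,\qquad|D_F-D|\le pu\int_w^1|q(y)-y^{-g}|\,dy .$$

Consequently

$$|R_F-R|=\frac{s\mu|D_F-D|}{tD_FD}\le\frac{2\mu(1-g)^2}u\,w^{g-1}\int_w^1|q(y)-y^{-g}|\,dy .$$

Integrating and using $(1-g)\mu\le\mu_0$ gives (20).

By the definition of $\Delta$,

$$e^{-\Delta}(1-\gamma-\Delta)_+\le1-g_0\le e^\Delta(1-\gamma+\Delta).$$

So $|g_0-\gamma|\le C\Delta$, and the integral in (20) is $O(\Delta)$. Since $\kappa\ge p\mu_0/(4u)$ for every $g$, we obtain $|g_F-g_0|\le C\Delta$. ∎

*Proof of Corollary 1.* Here $np=k+k^{2/3}\sim k$. Write $A_n=A(n/k)$. We use the uniform form of (2) (de Haan and Ferreira (2006) [11], Theorems 2.3.9 and B.2.18). For each $\delta>0$, both $\log(w^\gamma q(w))$ and $w^\gamma q(w)-1$ equal

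$$A_n\Big(\frac{w^{-\rho}-1}\rho+o(1)\,w^{-\delta}\Big),\quad\text{uniformly in }0<w\le1. \tag{21}$$

*The deterministic terms.* Integrating (21) gives

$$g_0=\gamma+\frac{(1-\gamma)A_n}{1-\gamma-\rho}+o(|A_n|).$$

The integral in (20) is $O(|A_n|)$, so $g_F-g_0=O(|A_n|)$. For any $g\to\gamma$, we have $D/D_F\to1$ uniformly on $t\le1-p$. Hence $I\to v(1)$, which is finite because the upper tail mean of $F$ is regularly varying in $1/s$ with index $\gamma>0$. By (14), $\kappa\sim pu\,v(1)/(1-\gamma)^2$. Using this derivative in (20) improves the bound to $g_F-g_0=o(|A_n|)$.

By Lemma 2(d), $\liminf\sigma_0>0$. By Lemma 2(b), $\kappa/\sqrt k=O(\sigma_0/\sqrt n)$.

Let $\gamma>1/2$ and $f(x)=\mathbb E[X^g\mid X=x]$. Karamata's theorem gives

$$Pf^2\sim pu^2\Big(\frac1{2\gamma-1}+\frac1{(1-\gamma)^2}\Big)=\frac{pu^2\gamma^2}{(1-\gamma)^2(2\gamma-1)}\to\infty .$$

By (16), $h_1\le If+1$. Also $h_1\ge(f-Q(t_0))\int_0^{t_0}R/D$ for each fixed $t_0<1$. Since $Ph$ and $\|h_2\|_2$ are bounded, $\sigma_0\sim v(1)\|f\|_2$, as claimed.

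*The random threshold.* Write $X_{n-j+1,n}=U(1/\xi_j)$, where $\xi_1<\dots<\xi_n$ are uniform order statistics. The number $J$ of observations above $u$ satisfies $(J-k)/k^{2/3}\to1$ in probability.

Given $J$, the ratios $\xi_j/p$, $j\le J$, are uniform order statistics. Their representation by exponential spacings and Kolmogorov's inequality give

$$\max_{k<j\le J}|\xi_j/p-j/J|=O_{\mathbb P}(k^{-2/3}).$$

Let $F'$ be the cdf that defines $\widetilde Z_{n,k}(\check\gamma)$, and let $q'$ be its function $q$ at the threshold $u$. The last display and (21) show that $\log(w^{\check\gamma}q'(w))=o_{\mathbb P}(k^{-1/2})$ uniformly on $[k/J,1)$. This function is constant on $(0,k/J]$. Hence $\Delta_{F'}(u,\check\gamma)=o_{\mathbb P}(k^{-1/2})$, and Lemma 3 gives $g_{F'}=\check\gamma+o_{\mathbb P}(k^{-1/2})$.

When $J>k$, the cdfs $F'$ and $F_n$ agree on $[0,u]$, so $\widetilde Z_{n,k}(\check\gamma)=Z(F_n,g_{F'})$. Theorem 1 with $g'=g_{F'}$ proves (5).

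*The kernel estimator.* By summation by parts, $\widehat\gamma^K_{n,k}$ is an average of the variables $\log(X_{n-j+1,n}/X_{n-k,n})$ with bounded weights. Inserting (21) at the level $\xi_{k+1}$ gives the classical expansion

$$\widehat\gamma^K_{n,k}-\gamma=\frac\gamma k\sum_{j\le k}K\Big(\frac j{k+1}\Big)(E_j-1)+A_n\int_0^1w^{-\rho}K(w)\,dw+o_{\mathbb P}(k^{-1/2}).$$

The variables $E_j=j\log(\xi_{j+1}/\xi_j)$, $j\le k$, are i.i.d. standard exponential and independent of $(\xi_{k+1},\dots,\xi_n)$. On the event $\{\xi_{k+1}<p\}$, the latter vector determines $P_nh$, because $h$ is constant above $u$.

The two random terms in (5) are therefore asymptotically independent. Each is asymptotically normal by Lyapunov's theorem, using Lemma 2(a) for the first. This proves (6). ∎

**Lemma 4.** *Let $(T_1,\delta_1)$ and $(T_2,\delta_2)$ be independent pairs, with $\delta_i\ge0$. Suppose that each $T_i$ is a sum of independent centred variables, with total variance at least $1/8$ and with third absolute moments summing to at most $\Lambda$. Then, for every $x$,*

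$$\mathbb P\big(|T_1+T_2-x|\le\max(\delta_1,\delta_2)\big)\le C(\Lambda+\mathbb E\delta_1+\mathbb E\delta_2).$$

*Proof.* Condition on $(T_1,\delta_1)$. The Berry–Esseen theorem for $T_2$ bounds the probability of $\{|T_1+T_2-x|\le\delta_1\}$ by $C(\Lambda+\delta_1)$. Take expectations, exchange the indices and add. ∎

*Proof of Theorem 2.* We may assume that $k$ is large. Work at $g=\gamma_u$ under ($\mathcal A$), and at the $g$ with $z=Z(F,g)$ under ($\mathcal B$). Write $\beta=\beta(z)$ and $\sigma=\sigma(g)$. By Lemma 2(b) in the first case, and by Lemma 2(c) and $\tau\ge1/b$ in the second,

$$\bar\sigma+\kappa/\sqrt p\le C\sigma. \tag{22}$$

Put

$$\chi(x)=\frac{(\log(x/u)-\gamma_u)1_{\{x>u\}}}p,\qquad\zeta=\frac{h-Ph+\kappa\chi}\sigma .$$

Since $h$ is constant above $u$, it is uncorrelated with $\chi$. By (7), (22) and Lemma 2(a),

$$P\zeta=0,\qquad P\zeta^2=1,\qquad P|\zeta|^3\le Cp^{-1/2},\qquad P\zeta^4\le C/p. \tag{23}$$

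Let $P'$ be the empirical law of a subsample, with cdf $F'$ and estimators $\widehat\gamma'$ and $\widehat Z'$. Let $Y(P')$ be (17) evaluated at $P'$, keeping the coefficients $n$ and $k$. Steps 2 and 3 above were deterministic, so (4) holds for $P'$ with $Y(P')$. Put $L=(P'-P)h$ and

$$\mathcal Y(P')=1+Y(P')+k(P'\chi)^2+nL^2/\bar\sigma^2 .$$

Every term is a convex function of $P'$. For a fixed subsample of size at least $n/8$, Step 1 gives $\mathbb E\mathcal Y(P')\le C$.

We claim the following.

**(S)** If $\mathcal Y(P')\le ck$ and $|\sqrt nP'\zeta+\beta|>C\mathcal Y(P')/\sqrt k$, then $\widehat Z'-z$ is nonzero and has the sign of $\sqrt nP'\zeta+\beta$.

To prove it, let $\varepsilon^2=\mathcal Y(P')/k$. Then $|L|\le\varepsilon\sqrt p\,\bar\sigma$, $|P'\chi|\le\varepsilon$, and

$$\widehat\gamma'-\gamma_u=\frac p{1-F'(u)}\,P'\chi=P'\chi+O(\varepsilon^2). \tag{24}$$

Under ($\mathcal A$), use (4) with $g'=\widehat\gamma'$, so that $\eta=O(\varepsilon)$. With (22) and (24), this gives

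$$\sqrt n(\widehat Z'-z)/\sigma=\sqrt nP'\zeta+\beta+O(\sqrt k\,\varepsilon^2),$$

which implies (S).

Under ($\mathcal B$), Lemma 2(c) gives $|L|/\kappa\le C_1\varepsilon(1-g)$. For $\eta\le2C_1\varepsilon$, it also bounds the right side of (4) by $C_2\varepsilon^2(1-g)\kappa$. If $c$ is small, the two points

$$g_\pm=g-L/\kappa\pm2C_2\varepsilon^2(1-g)$$

lie in that range and in $(0,1)$. Therefore $Z(F',g_-)<z<Z(F',g_+)$. By (24),

$$\widehat\gamma'-g_\pm=\frac\sigma{\sqrt n\,\kappa}\big(\sqrt nP'\zeta+\beta\big)+O(\varepsilon^2),\qquad\frac\sigma{\sqrt n\,\kappa}\ge\frac1{b\sqrt k}.$$

Since $Z(F',\cdot)$ is nondecreasing on $[0,\infty)$, (S) follows.

Now put $T=\sqrt nP_n\zeta$. Split the sample into two blocks of nearly equal size, with empirical laws $P^{(1)}$ and $P^{(2)}$. By convexity, $\mathcal Y(P_n)\le\max_i\mathcal Y(P^{(i)})$. Lemma 4 and (23) give

$$\mathbb P\big(|T+\beta|\le C\mathcal Y(P_n)/\sqrt k\big)\le C'/\sqrt k .$$

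Also $\mathbb P(\mathcal Y(P_n)>ck)\le C/k$. By (S), the events $\{\widehat Z\le z\}$ and $\{T\le-\beta\}$ differ with probability $O(k^{-1/2})$. The Berry–Esseen theorem for $T$ finishes the proof. ∎

*Proof of Theorem 3.* Let $P_*$ be the empirical law of the half-sample. Then $\sqrt nP_*\zeta=T+T^*$, where

$$T^*=\sum_{j\le n/2}\omega_j\theta_j,\qquad\theta_j=\frac{\zeta(X_{2j-1})-\zeta(X_{2j})}{\sqrt n},$$

and the $\omega_j$ are independent fair signs.

Split the pairs into two blocks of nearly equal size. For block $i$, let $v_i=\sum\theta_j^2$ and $\Lambda_i=\sum|\theta_j|^3$, and let $P_*^{(i)}$ be the empirical law of its retained observations. Put

$$\delta_i=|v_i-\mathbb Ev_i|+\Lambda_i+\mathbb E^*\mathcal Y(P_*^{(i)})/\sqrt k .$$

This variable depends only on block $i$. For each choice of signs the retained observations are i.i.d., so (23) gives $\mathbb E\delta_i\le C/\sqrt k$. Moreover $\mathbb Ev_1+\mathbb Ev_2=1$ and $\mathbb Ev_i\ge1/3$.

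Suppose that $v_1,v_2\ge1/8$. Conditionally on the data, apply (S) to $P_*$, together with $\mathcal Y(P_*)\le\max_i\mathcal Y(P_*^{(i)})$. Lemma 4, Markov's inequality and the Berry–Esseen theorem for $T^*$ give

$$\big|\mathbb P^*(\widehat Z^*\le z)-\Phi(-T-\beta)\big|+\big|\mathbb P^*(\widehat Z^*\ge z)-\Phi(T+\beta)\big|\le C(\delta_1+\delta_2). \tag{25}$$

If some $v_i<1/8$, then $\delta_i\ge1/5$, and (25) holds trivially.

By (25), the events $\{z\in\mathcal I\}$ and $\{|T+\beta|\le c_\alpha\}$ can differ only if

$$\max_i\delta_i\ge c\qquad\text{or}\qquad\big||T+\beta|-c_\alpha\big|\le C\max_i\delta_i .$$

Markov's inequality and a second, unconditional, use of Lemma 4 bound the probability of this by $C/\sqrt k$. The Berry–Esseen theorem for $T$ gives (8).

Under ($\mathcal A$), neither $T$ nor $\delta_i$ depends on $z$, so (25) holds for all $z$ at once. The endpoints of $\mathcal I$ are therefore $Z(F,\gamma_u)+\sigma(T\pm c_\alpha+o_{\mathbb P}(1))/\sqrt n$.

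For (9), note that $1\in\mathcal I$ exactly when the half-sample Hill estimator satisfies $\mathbb P^*(\widehat\gamma^*\ge1)\ge\alpha/2$. Take

$$\zeta=\frac{\sqrt p\,\chi}\tau,\qquad\beta=\frac{\sqrt k(\gamma_u-1)}\tau,\qquad\mathcal Y(P')=1+k\Big(\frac{1-F'(u)}p-1\Big)^2+k(P'\chi)^2 .$$

Then (23) holds, and (24) gives (S) with $\widehat\gamma'-1$ in place of $\widehat Z'-z$. The argument above shows that $\{1\in\mathcal I\}$ and $\{T+\beta\ge-c_\alpha\}$ differ with probability $O(k^{-1/2})$. ∎

*Proof of Corollary 2.* Write $\Delta=\Delta_F(u,\gamma)$. We may assume that $k$ is large and $k\Delta^2\le1$. The definition of $\Delta$ gives $|\gamma_u-\gamma|\le2\Delta$, $|\tau-\gamma|\le3\Delta$, and (7) with a larger constant. Under (10), it also shows that $u/(mp^{-\gamma})$ is bounded above and below.

If $\gamma\le3/4$, then $\mu\le Cm$ at $g=\gamma_u$. Lemma 2(d) and (10) give $\sigma_0\ge c$ for small $p$, so ($\mathcal A$) holds with a larger constant. Lemmas 1 and 3, with (22), give

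$$|\beta(Z_F)|\le C\sqrt n\,\kappa\Delta/\sigma\le C\sqrt k\,\Delta .$$

If $3/4<\gamma<1$, then (10) gives

$$\mathbb E(X\wedge u)^2\le Cpu^2,\qquad\mu_0\le Cm\log(1/p),\qquad u\sqrt p\ge cm\,p^{-1/4}.$$

So ($\mathcal B$) holds with a larger constant. By Lemma 3, $g_F\ge1/2$ and $|\beta(Z_F)|\le\sqrt k|\gamma_u-g_F|/\tau\le C\sqrt k\,\Delta$.

The function $\beta\mapsto\Phi(c_\alpha-\beta)-\Phi(-c_\alpha-\beta)$ is even and has a bounded second derivative. It therefore equals $1-\alpha+O(\beta^2)$, and (8) gives (11).

If the mean is infinite, then $\gamma\ge1$ and $Z_F=1$. By (9), the coverage is at least

$$\Phi(c_\alpha-C\sqrt k\,\Delta)-Ck^{-1/2}\ge1-\alpha-C'(k\Delta^2+k^{-1/2}).$$

Finally, let $\bar F$ be a fixed regularly varying tail. If $\gamma<1$, the first case applies, again by Lemma 2(d). If $\gamma=1$ and the mean is finite, then $\mu_0$ is bounded, $u\sqrt p\to\infty$ and $\mathbb E(X\wedge u)^2\sim2pu^2$, so the second case applies. The argument for an infinite mean is unchanged. ∎

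## 6 Conclusion

The linear expansion of the tail-corrected Zenga estimator holds in finite samples for every distribution of positive incomes. Under the conditions of Section 3.2, it gives a normal approximation of optimal order $k^{-1/2}$. For Pareto-type tails, it gives one confidence interval for finite variance, infinite variance and infinite mean, provided that $k\to\infty$ and $k\Delta^2\to0$. The finite-sample bounds require a threshold that is fixed or chosen independently. For the order-statistic threshold we have proved only the asymptotic Corollary 1.
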